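# How Much Does Orthogonal Equivariance Cost on Digital Images?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a fully-connected net with Gaussian initialization is orthogonal equivariant. From this symmetry alone, Li, Zhang and Arora obtained a single task on which such nets need $\Omega(d^2)$ samples while a convolutional net needs $O(1)$. The pixels of that task are real numbers. We ask what remains when pixels are bounded integers, as they are in stored images.

We prove that every task with $O(\log d)$-bit pixels, whatever its input distribution and labeling function, is learned by some orthogonal equivariant algorithm from $O(d\log d)$ samples. A convolutional task on black-and-white images shows that this is tight. If the hard task may be chosen after the algorithm, the $\Omega(d^2)$ bound survives, so the two orders of quantifiers differ by a nearly linear factor. For discrete Gaussian pixels we also locate the noise level at which the single-task quadratic bound returns. The main tool is that two independent samples of bounded integer vectors generate exactly the same lattice once a few points are discarded.

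## 1 Introduction

A wide fully-connected ("FC") net can represent any convolutional net ("ConvNet"), so a proof that FC nets need more data must use some property of training. The most successful choice has been *orthogonal equivariance*: if all training and test inputs are rotated, an FC net trained by SGD from Gaussian initialization makes the same predictions (Ng, 2004). Li et al. (2021) showed that every algorithm with this property needs $\Omega(d^2)$ samples to learn

$$h^*(x)=\operatorname{sign}\Big[\sum_{i\le d/2}x_i^2-\sum_{i>d/2}x_i^2\Big]$$

from Gaussian inputs in $\mathbb R^d$. A ConvNet needs $O(1)$.

They stress the order of quantifiers. A *weak* lower bound gives each algorithm its own hard task. A *single-task* lower bound gives one task that is hard for all algorithms, so that no tuning can help. Their weak bound uses a discrete distribution, and they pass to the Gaussian to get the single-task bound.

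Was this passage necessary? Images are discrete, with pixels in a range such as $\{0,\dots,255\}$, and one might expect a finely rounded Gaussian to be as hard as the Gaussian itself. So we ask: *how large a single-task separation can orthogonal equivariance give on digital images?*

The answer is $\Theta(d\log d)$. For every task with pixels in $\{-q,\dots,q\}$, some orthogonal equivariant algorithm reaches any constant error with $O(d\log(qd))$ samples (Theorem 5.1). The pixels may be arbitrarily dependent and the labeling function arbitrarily complex. Conversely, a texture task on $\{\pm1\}^d$ needs $\Omega(d\log d)$ samples, against $O(1)$ for a ConvNet (Theorem 5.2). That lower bound uses only permutation equivariance. Hence on digital images the symmetry of SGD and the much smaller symmetry of Adam have the same worst-case cost.

Our algorithm depends on the input distribution and uses exhaustive search. We do not claim that SGD matches it. The theorem shows that a quadratic separation on a digital task, if one holds, must use more about FC training than its symmetry.

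**The order of quantifiers matters.** The weak $\Omega(d^2)$ bound remains true for $O(\log d)$-bit images labeled by $h^*$ (Theorem 4.2). In this family each task has an equivariant learner using $O(d\log d)$ samples, yet each equivariant learner needs $\Omega(d^2)$ on some task.

**Extension to noisy pixels.** Add Gaussian noise of variance $\gamma\ln d/(4\pi^2)$ to discrete Gaussian pixels. Then $O(d^{1+\gamma}\log d)$ samples suffice to learn $h^*$, while $\Omega(d^2)$ are necessary for $\gamma>1$ (Theorem 5.4). The quadratic bound therefore returns at $\gamma=1$.

**Paper structure.** Sections 2 and 3 cover earlier work and notation. Section 4 treats two examples and outlines the main proof. Section 5 contains the main results. Remaining proofs are in the appendix.

## 2 Related Works

Wang and Wu (2023) and Lahoti et al. (2024) refined the separation of Li et al. (2021) to distinguish locality from weight sharing. Their inputs are Gaussians or Gaussian mixtures. For a single task on a grid, the sample lower bounds we know of are $\Omega(d)$, for example Theorem 5.5 of Li et al. (2021) and the Hadamard problem of Warmuth et al. (2021). Malach and Shalev-Shwartz (2021) and Abbe and Boix-Adserà (2022) prove computational lower bounds on the hypercube, which our results do not affect. We know of no earlier subquadratic upper bound covering all digital tasks.

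Discreteness is known to defeat computational lower bounds in particular planted models, through lattice reduction (Zadik et al., 2022; Diakonikolas and Kane, 2022). In the other direction, Gribelyuk et al. (2025) transfer Gaussian lower bounds for linear sketches to integer inputs. Theorem 5.1 rules out such a transfer for single-task equivariant learning.

Our bound on the length of a chain of lattices is essentially the mistake bound of Helmbold et al. (1992). Our generalization argument is sample compression (Littlestone and Warmuth, 1986). Closest to our key lemma is the work of Noivirt et al. (2026), who replicably find a subspace covering most of a polynomial-size sample. We need lattices instead of subspaces, and a nearly linear sample size. In exchange, our lattice may depend on both samples.

## 3 Notation and Preliminaries

Throughout, $d$ is even, $\operatorname{sign}[0]=1$, and $\varepsilon,\delta\in(0,1/2]$. Lower bounds are for sufficiently large $d$.

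A *task* $P=P_X\diamond h$ is the law of $(x,h(x))$, where $x\sim P_X$ and $h:\mathbb R^d\to\{\pm1\}$. For a class $\mathcal H$, let $P_X\diamond\mathcal H=\{P_X\diamond h:h\in\mathcal H\}$. For a set of tasks $\mathcal P$, the *sample complexity* $\mathcal N(\mathcal A,\mathcal P,\varepsilon,\delta)$ is the least $n$ such that, on every task in $\mathcal P$, algorithm $\mathcal A$ reaches error at most $\varepsilon$ from $n$ i.i.d. examples with probability at least $1-\delta$.

**Definition 3.1 (Equivariance).** A randomized algorithm $\mathcal A$ is *equivariant* under a group $\mathcal G\subseteq O(d)$ if, for every dataset and every $U\in\mathcal G$, the random functions $\mathcal A(\{Ux_i,y_i\})\circ U$ and $\mathcal A(\{x_i,y_i\})$ have the same law. We say *orthogonal equivariant* when $\mathcal G=O(d)$, and *permutation equivariant* when $\mathcal G$ consists of the permutation matrices.

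Our algorithms satisfy this definition on all real datasets, including those off the grid.

### 3.1 Digital images and lattices

For an integer $q\ge1$, put

$$Q_q=\{-q,\dots,q\}^d,\qquad R=q\sqrt d,\qquad L=\lceil d+d\log_2R\rceil=\Theta(d\log(qd)).$$

After rescaling, any one fixed-point or floating-point format fits this model with $q$ independent of $d$.

We write $\operatorname{lat}(S)$ for the set of integer combinations of the vectors in $S$. Lattices need not have full rank. Define the *digit sets* $D(r)=\{0,\dots,r-1\}$ and $D(\infty)=\mathbb Z$. The following facts are standard, and are proved in Appendix B.1.

**Lemma 3.2 (Chains).** Let $b_1,\dots,b_m\in Q_q$ and $\Lambda_j=\operatorname{lat}(b_1,\dots,b_j)$, with $\Lambda_0=\{0\}$. Suppose $b_j\notin\Lambda_{j-1}$ for all $j$, and let $r_j=[\Lambda_j:\Lambda_{j-1}]\in\{2,3,\dots,\infty\}$.

1. At most $d$ of the $r_j$ are infinite, and the finite ones have product at most $R^d$. In particular $m\le L$.
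2. Every $x\in\Lambda_m$ has a unique expansion $x=\sum_ja_jb_j$ with $a_j\in D(r_j)$. Moreover, $x\in\Lambda_l$ if and only if $a_j=0$ for all $j>l$.

**Lemma 3.3 (Isometries).** There are at most $(2d)!\le16^L$ linear isometries from one given lattice in $\mathbb R^d$ onto another.

## 4 Warm-up Examples and Proof Overview

### 4.1 Example 1: $O(d)$ upper bound after rounding the Gaussian

Let $P_\sigma$ be the law of $N(0,\sigma^2I_d)$ with each coordinate rounded to the nearest integer. Since $h^*$ is scale invariant, $P_\sigma\diamond h^*$ is the task of Li et al. recorded at precision $1/\sigma$.

**Theorem 4.1.** There is an orthogonal equivariant algorithm $\mathcal A$ such that
$$\mathcal N(\mathcal A,\{P_\sigma\diamond h^*:\sigma\ge1\},\varepsilon,\delta)=O\Big(\frac{d+\log(1/\delta)}{\varepsilon}\Big).$$

So arbitrarily fine rounding destroys the $\Omega(d^2)$ bound. The reason is that $O(d)$ samples generate $\mathbb Z^d$. The unit vectors of this lattice are $\pm e_i$, and they rotate with the data. An equivariant learner can therefore recover the pixel axes, after which only $2^d$ hypotheses remain. Appendix B.2 has the proof.

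### 4.2 Example 2: the weak $\Omega(d^2)$ lower bound survives

Example 1 might suggest that a digital dataset always reveals its axes. It does not. There are $2^{\Omega(d^2)}$ digital datasets that are rotations of one another and are all labeled differently by $h^*$. Appendix B.3 constructs them and deduces the following.

**Theorem 4.2.** Let $\mathcal P_q$ consist of all tasks $P_X\diamond h^*$ with $P_X$ supported on $Q_q$. For every orthogonal equivariant $\mathcal A$, every $\varepsilon\le1/8$ and every $\delta\le1/100$,
$$\mathcal N(\mathcal A,\mathcal P_{d^2},\varepsilon,\delta)=\Omega\Big(\frac{d^2}{\varepsilon}\Big),\qquad \mathcal N(\mathcal A,\mathcal P_2,\varepsilon,\delta)=\Omega\Big(\frac{d^2}{\varepsilon\log d}\Big).$$

### 4.3 Proof overview for an arbitrary fixed distribution

An equivariant learner effectively receives its inputs in an unknown orthonormal frame. It could guess the true coordinates of $d$ spanning inputs, but that guess has $\Theta(d^2\log(2q+1))$ bits and gives only a quadratic bound. By Example 2, a substantially better learner must use its knowledge of $P_X$.

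Ours draws an unlabeled *reference sample* $z_1,\dots,z_n\sim P_X$ in the true coordinates. If the training inputs and the reference sample generated the same lattice, Lemma 3.3 would leave only $2^{O(d\log d)}$ ways to align them. In general the lattices differ, because rare inputs keep enlarging them. We can discard the points of one sample that lie outside the lattice of the other. This shrinks the first lattice, which may force further discards from the second sample, and so on. The key lemma says that this cascade stops early.

Call a lattice *shared* if it is generated by the $x_i$ it contains, and also by the $z_i$ it contains.

**Lemma 4.3 (Shared lattice).** Let $x_1,\dots,x_n,z_1,\dots,z_n$ be i.i.d. from any distribution on $Q_q$, where $n\ge L$, and let $k>0$. With probability at least $1-(4en/L)^{3L}\,2^{-k/2}$, some shared lattice contains all but at most $k$ of the $2n$ points.

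**Intuition behind the lemma.** Color each point by the sample it belongs to. Each round of the cascade discards points of a single color, and the whole cascade is described by a chain of at most $L$ generators. A long cascade would thus compress many random colors.

Recording the order of the generators would cost an extra logarithmic factor. We avoid it because the digits in Lemma 3.2 depend only on the *unordered* set of pairs $(b_j,r_j)$. The color of a discarded point is then a decision list in the indicators of its nonzero digits. Decision lists are classically known to be linear threshold functions, and these are few. The proof is in Appendix B.4.

## 5 Upper and Lower Bounds

### 5.1 $O(d\log d)$ upper bound for every digital task

We prove the bound for a whole class of labeling functions. For a known input distribution, orthogonal equivariance costs no more than adding $O(d\log(qd))$ to the VC dimension in the usual upper bound. A single task is the case $\mathcal H=\{h\}$.

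**Theorem 5.1.** Let $P_X$ be any distribution on $Q_q$, and let $\mathcal H$ be a class of functions $\mathbb R^d\to\{\pm1\}$ with VC dimension at most $v$, where $v\ge1$. There is an orthogonal equivariant algorithm $\mathcal A$ with
$$\mathcal N(\mathcal A,P_X\diamond\mathcal H,\varepsilon,\delta)=O\left(\frac{(d\log(qd)+v)\log\frac1\varepsilon+\log\frac1\delta}{\varepsilon}\right).$$
The implied constant is absolute.

For $B\subseteq[n]$ write $x_B=(x_i)_{i\in B}$. An *alignment* is a triple $(B,B',T)$, where $B,B'\subseteq[n]$ have size at most $L$ and $T:\mathbb R^d\to\mathbb R^d$ is a linear map that

- preserves norms on $\operatorname{span}(x_B)$ and vanishes on its orthogonal complement, and
- maps $\operatorname{lat}(x_B)$ onto $\operatorname{lat}(z_{B'})$.

The triple $(\emptyset,\emptyset,0)$ always qualifies. An alignment is determined by its *code* $(B,B',(Tx_i)_{i\in B})$, which consists of integers. Fix an enumeration of all codes, and fix a deterministic empirical risk minimizer $\mathsf{ERM}_{\mathcal H}$.

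> **Algorithm 1: Learning by lattice alignment**
>
> **Input:** examples $\{x_i,y_i\}_{i=1}^n$.
>
> 1. Draw $z_1,\dots,z_n\sim P_X$, independently of the input.
> 2. For each alignment, form the hypothesis $\mathsf{ERM}_{\mathcal H}(\{Tx_i,y_i\}_{i=1}^n)\circ T$.
> 3. Return the one with the fewest training mistakes, breaking ties by the earliest code.

*Proof of Theorem 5.1.*

**Equivariance.** Fix the reference sample and replace each $x_i$ by $Ux_i$, with $U\in O(d)$. The map $(B,B',T)\mapsto(B,B',TU^{-1})$ is a bijection from the old alignments to the new ones. It preserves codes and transformed samples $\{Tx_i,y_i\}$. So the output changes from $f$ to $f\circ U^{-1}$, as required.

**Small training error.** Let $h\in\mathcal H$ be the target, put $K=L+v$, and assume $n\ge2K$. Apply Lemma 4.3 with $k=\varepsilon n/4$. Except with probability
$$(4en/L)^{3L}\,2^{-\varepsilon n/8},\tag{1}$$
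some shared lattice $\Lambda$ omits at most $\varepsilon n/4$ training inputs.

Choose generators of $\Lambda$ greedily from each sample. By Lemma 3.2, $\Lambda=\operatorname{lat}(x_B)=\operatorname{lat}(z_{B'})$ with $|B|,|B'|\le L$. Let $T$ be the orthogonal projection onto $\operatorname{span}\Lambda$. Then $(B,B',T)$ is an alignment, and $h(Tx_i)=y_i$ whenever $x_i\in\Lambda$. Hence the output makes at most $\varepsilon n/4$ training mistakes.

**Generalization.** Condition on the reference sample. Fix $B$, $B'$ and $t\le16^L$. Let $T$ be the map of the $t$-th alignment with index sets $B,B'$, in order of codes, if it exists. It depends on the training set only through $x_B$.

Given $x_B$, the other $n'\ge n/2$ examples are i.i.d., and $\mathcal H\circ T$ is a fixed class of VC dimension at most $v$. Note that $\varepsilon n/4\le\varepsilon n'/2$. By Theorem A.1, the probability that some member of this class has error above $\varepsilon$ but at most $\varepsilon n/4$ training mistakes is at most $4(2en/v)^ve^{-\varepsilon n/32}$.

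By Lemma 3.3, every alignment is indexed by some $(B,B',t)$. There are at most $(en/L)^{2L}16^L=(4en/L)^{2L}$ such triples. Take a union bound and add (1). Since $u\mapsto(4en/u)^u$ increases on $(0,4n]$, the total failure probability is at most
$$5\,(4en/K)^{3K}e^{-\varepsilon n/32}.$$
This is at most $\delta$ once $n\ge C\big(K\log\frac1\varepsilon+\log\frac1\delta\big)/\varepsilon$, for an absolute constant $C$. ∎

**Remark.** Algorithm 1 uses $P_X$ only to draw $n$ unlabeled images. Theorem 4.2 shows that some dependence on $P_X$ is unavoidable. A single-task lower bound has to hold against such algorithms, because it quantifies over algorithms after fixing the task.

### 5.2 $\Omega(d\log d)$ lower bound on black-and-white images

The matching task asks whether neighboring pixels agree at least as often as they disagree.

**Theorem 5.2.** Let $P$ have uniform inputs on $\{\pm1\}^d$ and labels $\operatorname{sign}[\sum_{i=1}^dx_ix_{i+1}]$, with indices modulo $d$. Let $\varepsilon_0=10^{-5}$. Every permutation equivariant algorithm $\mathcal A$ satisfies
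$$\mathcal N(\mathcal A,P,\varepsilon_0,1/2)=\Omega(d\log d).$$
Empirical risk minimization over a two-layer ConvNet with one filter of size 2 learns $P$ from $O\big(\frac1\varepsilon(\log\frac1\varepsilon+\log\frac1\delta)\big)$ samples.

The proof, in Appendix B.5, packs Hamiltonian cycles. Orthogonal equivariant algorithms are permutation equivariant, so Theorems 5.1 and 5.2 together answer our question.

**Corollary 5.3.** For $1\le q\le d^{O(1)}$,
$$\sup_{\text{tasks }P\text{ on }Q_q}\ \inf_{\mathcal A}\ \mathcal N(\mathcal A,P,\varepsilon_0,1/2)=\Theta(d\log d),$$
whether $\mathcal A$ ranges over orthogonal equivariant or permutation equivariant algorithms.

### 5.3 The noise level that restores $\Omega(d^2)$

Fix $\gamma\ge0$ and let $\ln d\le\sigma\le d$. Let $z\in\mathbb Z^d$ have i.i.d. coordinates with $\Pr[z_i=k]\propto e^{-k^2/(2\sigma^2)}$. Define the task $P^\gamma$ by
$$x=z+s\xi,\qquad s^2=\frac{\gamma\ln d}{4\pi^2},\qquad y=h^*(x),$$
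where $\xi\sim N(0,I_d)$ is independent of $z$.

**Theorem 5.4.**

1. For fixed $\gamma,\varepsilon,\delta$ and large $d$, some orthogonal equivariant $\mathcal A$ has $\mathcal N(\mathcal A,P^\gamma,\varepsilon,\delta)=O(d^{1+\gamma}\log d)$.
2. There is an absolute constant $\varepsilon_1>0$ such that, for fixed $\gamma>1$, every orthogonal equivariant $\mathcal A$ has $\mathcal N(\mathcal A,P^\gamma,\varepsilon_1,1/2)=\Omega(d^2)$.

The upper bound finds the pixel axes as peaks of the empirical characteristic function. The lower bound uses lattice smoothing in the manner of Micciancio and Regev (2007). Both are proved in Appendix B.6.

## 6 Conclusion

On images with $O(\log d)$-bit pixels, the largest single-task separation that follows from orthogonal equivariance is $\Theta(d\log d)$ versus $O(1)$. The quadratic bound persists in the weak sense, and for discrete Gaussian pixels it returns under enough real-valued noise. We leave open the right dependence on $q$ when $q$ is superpolynomial, and whether the exponent $1+\gamma$ is optimal for $0<\gamma<1$. It would also be useful to identify a further property of SGD that forces $\Omega(d^2)$ samples on 8-bit images.

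## A Some Standard Bounds

By the Sauer–Shelah lemma, a class of VC dimension at most $v$ induces at most $\sum_{i\le v}\binom ni\le(en/v)^v$ labelings of $n\ge v$ points.

**Theorem A.1** (Vapnik's relative deviation bound; Anthony and Shawe-Taylor, 1993). Take a class of VC dimension at most $v$ and $n\ge v$ i.i.d. examples. The probability that some member has error above $\varepsilon$ and empirical error at most $\varepsilon/2$ is at most $4(2en/v)^ve^{-\varepsilon n/16}$.

**Theorem A.2** (Ehrenfeucht et al., 1989). Let $\varepsilon\le1/8$ and $\delta\le1/100$. An algorithm that $(\varepsilon,\delta)$-learns all labelings of $v\ge2$ fixed points, under all distributions on those points, needs $\Omega(v/\varepsilon)$ samples.

The next lemma is the packing argument of Li et al. (2021), in the Fano form used by Wang and Wu (2023). We allow the input distribution to be only approximately invariant.

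**Lemma A.3.** Let $\nu$ be a $\mathcal G$-invariant distribution and $\eta=\mathrm{TV}(P_X,\nu)$. Suppose $U_1,\dots,U_M\in\mathcal G$ satisfy $\nu(h\circ U_a\ne h\circ U_b)>2(\varepsilon+\eta)$ for $a\ne b$. If a $\mathcal G$-equivariant algorithm $(\varepsilon,1/2)$-learns $P_X\diamond h$ from $n$ samples, then
$$n\big(\mathrm{KL}(P_X\|\nu)+\ln2\big)\ge\tfrac12\ln M-\ln2.$$

*Proof.* Let $P_a$ be the law of $(U_a^{-1}x,h(x))$ for $x\sim P_X$. By equivariance, the algorithm learns every $P_a$. A successful output is within $\varepsilon+\eta$ of $h\circ U_a$ under $\nu$, so it identifies $a$. For uniform $a$ and $S\sim P_a^n$, Fano's inequality gives $I(a;S)\ge\frac12\ln M-\ln2$. On the other hand,
$$I(a;S)\le n\max_a\mathrm{KL}\big(P_a\,\|\,\nu\otimes\mathrm{Unif}\{\pm1\}\big)=n\big(\mathrm{KL}(P_X\|\nu)+\ln2\big).\qquad∎$$

## B Omitted Proofs

### B.1 Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Let $\det\Lambda$ be the covolume of $\Lambda$ in its span, with $\det\{0\}=1$. If $r_j=\infty$, the rank increases by one and the covolume is multiplied by $\operatorname{dist}(b_j,\operatorname{span}\Lambda_{j-1})\le R$. This happens at most $d$ times. If $r_j<\infty$, the covolume is divided by $r_j$. Finally, $(\det\Lambda_m)^2$ is the determinant of a positive definite integer matrix, so it is at least 1. This proves part 1.

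The quotient $\Lambda_j/\Lambda_{j-1}$ is cyclic of order $r_j$ and is generated by $b_j$. So each element of $\Lambda_j$ is uniquely $ab_j+x'$ with $a\in D(r_j)$ and $x'\in\Lambda_{j-1}$. Part 2 follows by induction. ∎

*Proof of Lemma 3.3.* Two such isometries differ by an isometry of the target lattice onto itself. These form a finite subgroup of $GL_r(\mathbb Z)$, where $r\le d$ is the rank. By Minkowski (1887), the exponent of a prime $p$ in the order of such a group is at most
$$\sum_{i\ge0}\Big\lfloor\frac{r}{(p-1)p^i}\Big\rfloor\le\sum_{i\ge1}\Big\lfloor\frac{2d}{p^i}\Big\rfloor.$$
The right side is the exponent of $p$ in $(2d)!$. Also $\log_2((2d)!)\le2d+2d\log_2d\le4L$. ∎

### B.2 Proof of Theorem 4.1

**The samples generate $\mathbb Z^d$.** The law of one pixel is unimodal, with largest atom at most $1/(\sigma\sqrt{2\pi})\le0.4/\sigma$. Two residue classes modulo a prime $p$ interlace, so by unimodality their masses differ by at most this atom. Each class therefore has mass at most
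$$\alpha_p=1/p+0.4/\sigma\le0.9.$$
Conditioning on all coordinates but one shows that a sample lies in a given proper subspace of $\mathbb F_p^d$ with probability at most $\alpha_p$.

If $n\ge d+2$ samples fail to span $\mathbb F_p^d$, then at least $n-d$ of them lie in the proper subspace spanned by their predecessors. This has probability at most $\binom nd\alpha_p^{n-d}$. Likewise, they fail to span $\mathbb R^d$ with probability at most $\binom nd0.4^{n-d}$.

Take two batches of $n$ samples. If the first spans $\mathbb R^d$, its lattice has index at most $(\max_i\|x_i\|_2)^d$ in $\mathbb Z^d$. The number of primes dividing this index is at most $d\sum_{i\le n}\|x_i\|_1$, which has mean at most $2nd^2\sigma$. If the second batch spans $\mathbb F_p^d$ for each of these primes, the two batches generate $\mathbb Z^d$.

Since $\alpha_p^2\le2/p^2+1/\sigma^2$ and $\sum_p2/p^2<1$, the total failure probability is at most
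$$(2+2nd^2)\binom nd\,0.9^{\,n-d-2}.$$
This is at most $\delta/2$ for $n\ge C(d+\log\frac1\delta)$, uniformly in $\sigma$.

**The algorithm.** If the training inputs generate a lattice with an orthonormal basis $u_1,\dots,u_d$, return a uniformly random consistent hypothesis among
$$\operatorname{sign}\Big[\sum_ia_i\langle u_i,x\rangle^2\Big],\qquad a\in\{\pm1\}^d.$$
If there is no such basis or no consistent hypothesis, return the constant 1. The basis is unique up to order and signs, so the algorithm is orthogonal equivariant.

When the lattice is $\mathbb Z^d$, the candidates form a fixed class of size $2^d$ containing $h^*$. With $2n$ examples, the probability that this class has a consistent member of error above $\varepsilon$ is at most $2^de^{-2\varepsilon n}$. The theorem follows. ∎

### B.3 Proof of Theorem 4.2

We build an integer analogue of the shattered set in Lemma D.3 of Li et al. (2021). Put $m=d/2$. For a tuple $V=(v_1,\dots,v_k)$ of vectors in $\mathbb Z^m$, define
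$$x^V_{ij}=(v_j+e_i,\ v_j-e_i)\in\mathbb Z^d,\qquad i\in[m],\ j\in[k].$$
Then
$$\langle x^V_{ij},x^V_{i'j'}\rangle=2\langle v_j,v_{j'}\rangle+2\cdot\mathbf 1[i=i'],\qquad h^*(x^V_{ij})=\operatorname{sign}[v_{j,i}].$$

Let $\mathcal V$ be a family of tuples with a common Gram matrix, all of whose points lie in $Q_q$. Fix $V\in\mathcal V$. For each $V'\in\mathcal V$, equality of inner products gives an orthogonal map sending every $x^V_{ij}$ to $x^{V'}_{ij}$. So an equivariant learner for $\mathcal P_q$ also learns the labeling $x^V_{ij}\mapsto\operatorname{sign}[v'_{j,i}]$, under every distribution on the points $x^V_{ij}$. By Theorem A.2, it suffices to make these labelings shatter many points.

**The case $q=2$.** Take $v_j\in\{\pm1\}^m$ and $k=\lfloor m/\log_2(m+1)\rfloor$. There are $2^{mk}$ tuples and at most $(m+1)^{k^2/2}\le2^{mk/2}$ Gram matrices. So some family $\mathcal V$ gives at least $2^{mk/2}$ labelings. Since $\sum_{i\le mk/10}\binom{mk}i\le2^{0.47mk}$, the Sauer–Shelah lemma shows that they shatter more than $mk/10=\Omega(d^2/\log d)$ points.

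**The case $q=d^2$.** Let $k=\lfloor m/8\rfloor$ and $K=4k$. We extend arbitrary $s_1,\dots,s_k\in\{\pm1\}^k$ to vectors
$$v_j=(s_j,a_j^0,a_j^1,a_j^2,c_j,0)\in\mathbb Z^m,\qquad a_j^t\in\mathbb Z^k,\quad c_j\in\mathbb Z^{4k},$$
with Gram matrix $2K^4I_k$. The $c_j$ are supported on disjoint blocks of four coordinates. The vector $a_j^t$ has $j$-th entry $K^t$, later entries zero, and earlier entries of absolute value less than $K$.

Choose these earlier entries in order of increasing $j$, and for each $j$ in order of increasing $l<j$. We have
$$\langle v_l,v_j\rangle=\Big(\langle s_l,s_j\rangle+\sum_{t=0}^2\sum_{i<l}a^t_{l,i}a^t_{j,i}\Big)+\sum_{t=0}^2K^ta^t_{j,l}.$$
The bracket is already determined, and its absolute value is at most $k+3kK^2<K^3$. Take $a^0_{j,l},a^1_{j,l},a^2_{j,l}$ to be the base-$K$ digits of this absolute value, with the sign that cancels the bracket. Then $\langle v_l,v_j\rangle=0$.

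Without $c_j$, the squared norm of $v_j$ lies between $K^4$ and $K^4+K^3+K^2+1\le2K^4$. By Lagrange's four-square theorem, we can choose $c_j$ to make it exactly $2K^4$. All entries of $v_j$ have absolute value at most $K^2\le d^2/16$, so the points lie in $Q_{d^2}$. As the $s_j$ vary, the $k^2=\Omega(d^2)$ points with $i,j\le k$ are shattered. ∎

### B.4 Proof of Lemma 4.3

Draw $u_1,\dots,u_{2n}$ i.i.d. and condition on them. Draw independent uniform colors $c_1,\dots,c_n\in\{\pm1\}$, and put $c_{n+i}=-c_i$. Of the pair $u_i,u_{n+i}$, let $x_i$ be the point colored $+1$ and $z_i$ the other. This produces samples with the required joint law. From now on only the colors are random.

**Step 1: a small family of partial colorings.** A *digit system* is a set $B\subseteq[2n]$ with $|B|\le L$, together with values $r_j\in\{2,3,\dots,\infty\}$ for $j\in B$, such that:

- (a) at most $d$ of the $r_j$ are infinite, and the finite ones have product at most $R^d$;
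- (b) every $u_i$ has a unique expansion $u_i=\sum_{j\in B}a_{ij}u_j$ with $a_{ij}\in D(r_j)$.

This definition involves neither the colors nor an ordering of $B$.

There are at most $(2en/L)^L$ choices of $B$. To count the choices of $r$, set $\rho(r)=r^{-2}$ for finite $r$ and $\rho(\infty)=1/4$. These weights sum to $\pi^2/6-3/4<1$, so the products $\prod_{j\in B}\rho(r_j)$ sum to at most 1 over all $r$. Under (a), each product is at least $4^{-d}R^{-2d}\ge4^{-L}$. Hence each $B$ admits at most $4^L$ choices of $r$.

Given a digit system, let $\phi_i=(\mathbf 1[a_{ij}\ne0])_{j\in B}$. For $w\in\mathbb R^B$, define $\psi\in\{-1,0,1\}^{2n}$ by letting $\psi_i$ be $-1$, $0$ or $1$ according as $\langle w,\phi_i\rangle$ is negative, zero or positive. The vector $\psi$ is determined by two subsets of $[2n]$, each cut out by a homogeneous open halfspace. Such halfspaces have VC dimension at most $L$, so each digit system gives at most $(2en/L)^{2L}$ vectors.

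Let $\Psi$ collect these vectors over all digit systems. Then $\Psi$ does not depend on the colors, and
$$|\Psi|\le4^L(2en/L)^{3L}\le(4en/L)^{3L}.$$

**Step 2: the cascade.** Fix any coloring and let $F_0=\operatorname{lat}(u_1,\dots,u_{2n})$. If $F_t$ is not shared, then for one of the two colors, the points of that color in $F_t$ generate a proper sublattice. Call it $F_{t+1}$.

All points in $F_t\setminus F_{t+1}$ have the other color. There is at least one such point, because $F_t$ is generated by sample points. The process therefore ends at a shared lattice $F_\ell$, possibly $\{0\}$.

**Step 3: the discarded colors form a member of $\Psi$.** List the points of $F_\ell$ first, then those of $F_{\ell-1}\setminus F_\ell$, and so on. Keep a point if it is not in the lattice generated by the points kept before it. This gives a chain $b_1,\dots,b_m$ as in Lemma 3.2, with $F_t=\Lambda_{m_t}$ for some $m_\ell<\dots<m_0=m$. By that lemma, the kept points and their indices $r_j$ form a digit system.

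Give $b_j$ the weight
$$w_j=\begin{cases}0,&j\le m_\ell,\\ 2^j\cdot(\text{color of }b_j),&j>m_\ell,\end{cases}$$
and let $\psi\in\Psi$ be the resulting vector.

If $u_i\in F_\ell$, all its digits beyond position $m_\ell$ vanish, so $\psi_i=0$. If $u_i\in F_t\setminus F_{t+1}$, its last nonzero digit is at a position $j$ with $m_{t+1}<j\le m_t$. The generator $b_j$ also lies in $F_t\setminus F_{t+1}$, so it has color $c_i$. Since $2^j$ exceeds the sum of the earlier powers of two, $\psi_i=c_i$.

Thus the support of $\psi$ is exactly the set of points outside $F_\ell$, and $\psi$ agrees with the coloring there.

**Step 4: union bound.** If a fixed $\psi$ has more than $k$ nonzero entries, its support meets more than $k/2$ of the pairs $\{i,n+i\}$. The random coloring agrees with it on its support with probability at most $2^{-k/2}$. By Step 3, the probability that $F_\ell$ omits more than $k$ points is at most $|\Psi|\,2^{-k/2}$. ∎

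### B.5 Proof of Theorem 5.2

**Lower bound.** For a Hamiltonian cycle $C$ on $[d]$, let $f_C(x)=d^{-1/2}\sum_{\{i,j\}\in C}x_ix_j$. The functions $\operatorname{sign}[f_C]$ are the permuted copies of the target.

Any $d-1$ of the products $x_ix_j$ along $C$ are independent uniform signs. For large $d$ it follows that $\mathbb Ef_C^4\le3$ and, by the central limit theorem, $\Pr[|f_C|\ge1/4]\ge3/4$.

Suppose $C$ and $C'$ share at most $d/64$ edges, and let $Z=f_Cf_{C'}$. Then
$$\mathbb EZ=|C\cap C'|/d\le1/64,\qquad\mathbb E|Z|\ge1/32,\qquad\mathbb EZ^2\le3.$$
So $\mathbb E\max(-Z,0)\ge1/128$, and Cauchy–Schwarz gives
$$\Pr[Z<0]\ge\frac1{3\cdot128^2}>2\varepsilon_0.$$

Put $t=\lceil d/64\rceil$. There are $(d-1)!$ directed Hamiltonian cycles. Any $t$ edges of a given cycle form at most $t$ paths. Contracting and orienting these paths shows that at most $2^t(d-t-1)!$ directed cycles contain those edges. Hence at most $4^d(d-t-1)!$ directed cycles share $t$ or more edges with a given one.

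Greedy selection now gives $M\ge t!/4^d=e^{\Omega(d\log d)}$ cycles, any two of which share at most $d/64$ edges. Lemma A.3 with $\nu=P_X$ yields $n=\Omega(d\log d)$.

**Upper bound.** Use the ConvNet from Theorem 5.5 of Li et al. (2021), which computes $a\sum_i(w_1x_i+w_2x_{i-1})^2+b$. On $\{\pm1\}^d$ this ranges over the affine functions of $\sum_ix_ix_{i+1}$. Their signs include the target and have VC dimension at most 2, so Theorem A.1 applies. ∎

### B.6 Proof of Theorem 5.4

Put $\kappa=e^{-2\pi^2s^2}=d^{-\gamma/2}$. All limits are as $d\to\infty$, and then $\sigma\to\infty$ too.

**Upper bound.** For a unit vector $w$, let $\chi(w)=\mathbb E\cos(2\pi\langle w,x\rangle)$. Independence and Poisson summation give
$$\chi(w)=\kappa\prod_ig(w_i),\qquad g(t)=\mathbb E\cos(2\pi tz_1)=\frac{\sum_{k\in\mathbb Z}e^{-2\pi^2\sigma^2(t-k)^2}}{\sum_{k\in\mathbb Z}e^{-2\pi^2\sigma^2k^2}}.$$
The function $g$ has period 1 and takes values in $(0,1]$, and $\chi(e_i)=\kappa$.

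For $1/\sigma\le|t|\le1/2$, the formula gives $g(t)\le e^{-2\pi^2}+o(1)<1/2$. For $|t|\le1/\sigma$, the inequality $1-\cos(2\pi u)\ge8u^2$ on $[-\frac12,\frac12]$ gives
$$1-g(t)\ge8t^2\,\mathbb E\big[z_1^2\,\mathbf 1[|z_1|\le\sigma/2]\big]\ge c\sigma^2t^2$$
for an absolute $c>0$. Thus $\chi(w)\ge\kappa/2$ implies $c\sigma^2\operatorname{dist}(w,\mathbb Z^d)^2\le\ln2$. Since $w$ is a unit vector,
$$\chi(w)\ge\kappa/2\quad\Longrightarrow\quad w\text{ is within }O(1/\sigma)\text{ of some }\pm e_i.\tag{2}$$

Let $\hat\chi$ be the empirical version of $\chi$. The function $\chi$ is $d^{O(1)}$-Lipschitz, and by Markov's inequality so is $\hat\chi$ with probability $1-o(1)$. Apply Hoeffding's inequality on a net of the sphere with radius $d^{-O(1)}$ and size $e^{O(d\log d)}$. With $O(\kappa^{-2}d\log d)=O(d^{1+\gamma}\log d)$ samples, we get $\sup_{\|w\|=1}|\hat\chi(w)-\chi(w)|<\kappa/4$ with probability $1-o(1)$.

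The algorithm draws $W$ from Haar measure on $O(d)$, conditioned on the open set where every row $w_j$ has $\hat\chi(w_j)>3\kappa/4$. If that set is empty, it returns the constant 1. Otherwise it uses $O((d+\log\frac1\delta)/\varepsilon^2)$ fresh examples to minimize empirical error over
$$\operatorname{sign}\Big[\sum_ja_j\langle w_j,x\rangle^2\Big],\qquad a\in\{\pm1\}^d,$$
breaking ties at random. Invariance of Haar measure makes this algorithm orthogonal equivariant. By Hoeffding's inequality, it remains to show that one candidate has error $o(1)$.

On the event above, the open set contains $I$, and every row of $W$ satisfies the hypothesis of (2). Orthogonal rows must be near different axes. Reordering the rows and changing their signs leaves the set of candidates unchanged, so we may assume $\|W-I\|_F=O(\sqrt d/\sigma)$.

Let $J=\operatorname{diag}(I_{d/2},-I_{d/2})$ and $\Delta=W^\top JW-J$. Then $\Delta$ is symmetric and traceless, and $\|\Delta\|_F\le2\|W-I\|_F=o(\sqrt d)$. Rescale $x$ to a vector $\bar x$ with unit-variance coordinates. These are i.i.d. and symmetric, and their moments converge to those of $N(0,1)$. Hence
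$$\mathbb E(\bar x^\top\Delta\bar x)^2=2\sum_{i\ne j}\Delta_{ij}^2+\operatorname{Var}(\bar x_1^2)\sum_i\Delta_{ii}^2=o(d).$$
Meanwhile $\bar x^\top J\bar x/\sqrt d$ converges in law to $N(0,2)$ by Lyapunov's theorem. So the candidate $\operatorname{sign}[x^\top W^\top JWx]$ disagrees with $h^*$ with probability $o(1)$.

**Lower bound.** Let $\varphi_v$ be the density of $N(0,v)$. Put $\tau^2=\sigma^2s^2/(\sigma^2+s^2)$ and $\mu(t)=\sigma^2t/(\sigma^2+s^2)$. Completing the square and applying Poisson summation shows that the density of one pixel is proportional to
$$\sum_{k\in\mathbb Z}\varphi_{\sigma^2}(k)\varphi_{s^2}(t-k)=\varphi_{\sigma^2+s^2}(t)\Big(1+2\sum_{j\ge1}e^{-2\pi^2\tau^2j^2}\cos(2\pi j\mu(t))\Big).$$
Since $\sigma\ge\ln d$, we have $\tau^2\ge s^2-s^4/\sigma^2=s^2-O(1)$. The ratio of the pixel density to $\varphi_{\sigma^2+s^2}$ is therefore $1+O(\kappa)$, uniformly in $t$.

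Let $\nu=N(0,(\sigma^2+s^2)I_d)$. Bounding the KL divergence by the chi-squared divergence in each coordinate gives
$$\mathrm{KL}(P_X\|\nu)=O(d\kappa^2)=O(d^{1-\gamma})=o(1).$$
By Pinsker's inequality, $\mathrm{TV}(P_X,\nu)=o(1)$ as well.

By Lemmas D.2 and D.4 of Li et al. (2021), there are an absolute constant $c_0>0$ and $e^{\Omega(d^2)}$ matrices $U_a\in O(d)$ such that the functions $h^*\circ U_a$ pairwise disagree with probability at least $c_0$ under $N(0,I_d)$. By scale invariance the same holds under $\nu$. Lemma A.3 with $\varepsilon_1=c_0/3$ gives $n=\Omega(d^2)$. ∎
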